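\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\toP}{\overset{\mathbf{P}}{\rightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\newcommand{\oP}{o_{\mathbf{P}}}
\newcommand{\OP}{O_{\mathbf{P}}}
\newcommand{\hg}{\widehat{\gamma}_{1,\alpha}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hL}{\widehat{\Lambda}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak}
\begin{document}

\begin{center}
{\Large A Short Proof of Asymptotic Normality for the Minimum Density Power
Divergence Tail Index Estimator under Random Censoring}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
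\bigskip

\textbf{Abstract}

Guesmia, Necir and Meraghni (2025) introduced a minimum density power
divergence (MDPD) estimator of the tail index $\gamma_1$ of randomly censored
Pareto-type data. They derived its consistency and asymptotic normality from a
weighted Gaussian approximation of the Nelson--Aalen tail process, assuming
that the proportion $p$ of uncensored extremes exceeds $1/2$. We prove both
theorems without such an approximation. Given the threshold, one integration
by parts writes the score as a martingale integral plus two small terms.
Lenglart's inequality replaces that integral by a sum of independent,
uniformly small variables, and Lindeberg's theorem applies. The same argument
gives consistency for every $p$, and asymptotic normality whenever
$p(1+\alpha+\alpha\gamma_1)>1/2$, where $\alpha$ is the tuning parameter. It
also gives closed forms for the asymptotic bias and variance, which correct
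the printed ones.

\section{\textbf{Introduction}}\label{sec1}

In insurance and survival data the largest values are often censored, and they
are the values on which inference about a heavy tail depends. Product-limit
weights compensate for the censoring. Their analysis is delicate in the far
tail, where few observations remain at risk.

Consider two independent samples $X_1,\dots,X_n$ and $C_1,\dots,C_n$ from
continuous cumulative distribution functions (cdfs) $F$ and $G$. The data are
the pairs $Z_j:=\min\{X_j,C_j\}$, $\delta_j:=\mathbb{I}_{\{X_j\le C_j\}}$.
Both tails $\overline F:=1-F$ and $\overline G:=1-G$ are of Pareto type: for
some $\gamma_1,\gamma_2>0$ and all $x>0$,
\begin{equation}
\lim_{u\to\infty}\frac{\overline F(ux)}{\overline F(u)}=x^{-1/\gamma_1}
\quad\text{and}\quad
\lim_{u\to\infty}\frac{\overline G(ux)}{\overline G(u)}=x^{-1/\gamma_2}.
\label{RV}
\end{equation}
The cdf $H$ of $Z_1$ has tail $\overline H=\overline F\,\overline G$. Its tail
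index and the limiting proportion of uncensored extremes are
\[
\gamma:=\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2}
\quad\text{and}\quad
p:=\frac{\gamma_2}{\gamma_1+\gamma_2}=\frac{\gamma}{\gamma_1}.
\]
Write $Z_{1:n}\le\dots\le Z_{n:n}$ for the ordered observations and
$\delta_{[i:n]}$ for the indicator attached to $Z_{i:n}$. The number $k=k_n$
of upper observations in use always satisfies
\begin{equation}
k\to\infty\quad\text{and}\quad k/n\to0,\quad\text{as }n\to\infty.\label{k}
\end{equation}

\citet{EFG08} studied Hill's estimator divided by an estimate of $p$, and
\citet{WW14} estimated $\gamma_1$ by Kaplan--Meier integration. \citet{MNS25}
used instead the Nelson--Aalen weights
\begin{equation}
a_{ik}:=\frac{\delta_{[n-i+1:n]}}{i}\prod_{j=i+1}^{k}
\exp\Big\{-\frac{\delta_{[n-j+1:n]}}{j}\Big\},\qquad 1\le i\le k.\label{aik}
\end{equation}
\citet{GNM25} inserted these weights into the divergence of \citet{Basu98} to
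obtain the robust estimator considered here. Their proofs of consistency and
asymptotic normality assume $p>1/2$. Both rest on the approximation theory of
\citet{MNS25}, which couples the whole Nelson--Aalen tail process with Wiener
processes in a weighted supremum norm.

Related limit theorems have been reached by other routes. \citet{BR23} proved
a central limit theorem for extreme Kaplan--Meier integrals by adapting the
$U$-statistic decomposition of \citet{Stute95}. \citet{NGM26} covered all $p$
for a different, powered and truncated estimator, using a weighted coupling,
martingale bounds and dyadic blocks. \citet{Necir26} obtained weighted limits
for trimmed tail product-limit processes from maximal inequalities for
Vapnik--Chervonenkis classes.

For the MDPD estimator, only one real random variable has to be shown
asymptotically normal. We treat it directly, through the exact identity
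\eqref{key}. The proof needs no coupling, no $U$-statistics and no weak
convergence in a function space, and it does not use the martingale central
limit theorem. Besides Doob's inequality and Lindeberg's theorem, it quotes
only the four textbook facts listed in Appendix A.

The ideas combined here have known origins. The martingale treatment of
product-limit integrals is due to \citet{Gill83} and \citet{Akritas00}, the
latter using the transform $g-m$ of \citet{EJ90}. Identity \eqref{key} is a
version of their representation for the weights \eqref{aik}. Conditioning on
the threshold, with a random centering, follows \citet{BR23}. A cut-off at a
power of the effective sample size appears in \citet{Necir26} as part of the
estimator; ours occurs only in the proof. That a decaying integrand relaxes
the condition $p>1/2$ is known from \citet{BWW19} and \citet{BR23}. Our
contribution is the short, complete argument assembled from these ideas.

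Section \ref{sec2} recalls the estimator, Section \ref{sec3} states the two
theorems, and Section \ref{sec4} comments on their scope. Section \ref{sec5}
deduces them from a single proposition, proved in Appendix A. Appendix B,
which the proofs do not use, compares our constants with those of
\citet{GNM25}.

\section{\textbf{Minimum density power divergence}}\label{sec2}

Fix $\alpha>0$. The method of \citet{Basu98} fits a density $\ell_\theta$ to a
measure $Q$ by minimizing
$\int\ell_\theta^{1+\alpha}(x)\,dx-(1+1/\alpha)\int\ell_\theta^{\alpha}\,dQ$.
\citet{GNM25} take $\ell_\theta(x)=\theta^{-1}x^{-1-1/\theta}$, $x\ge1$, and
let $Q$ give mass $a_{ik}$ to $Z_{n-i+1:n}/Z_{n-k:n}$. Throughout, $\theta$ is
the free parameter and $\gamma_1$ is its true value.

We write their estimating equation on the logarithmic scale. Let
$\hu:=Z_{n-k:n}$, which is positive with probability tending to one. For a
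function $g$ on $[0,\infty)$, put
\[
I_n(g):=\sum_{i=1}^{k}a_{ik}\,g\Big(\log\frac{Z_{n-i+1:n}}{\hu}\Big).
\]
Let $f_\theta(t):=\theta^{-1}e^{-t/\theta}$ and
$\psi_\theta(t):=(\theta-t)e^{-\alpha(1+1/\theta)t}$. The MDPD estimator $\hg$
is a solution of
\begin{equation}
\Phi_n(\theta):=I_n(\psi_\theta)
-\frac{\alpha\theta(1+\theta)}{(1+\alpha+\alpha\theta)^2}=0.\label{ee}
\end{equation}
The fraction in \eqref{ee} equals $\int_0^\infty\psi_\theta f_\theta\,dt$.

\section{\textbf{Consistency and asymptotic normality}}\label{sec3}

\begin{theorem}\label{TH1}
(Consistency) Let \eqref{RV} and \eqref{k} hold, and let $\alpha>0$. There is
a sequence $\hg$ which solves \eqref{ee} with probability tending to one and
satisfies $\hg\toP\gamma_1$.
\end{theorem}

The limit law requires a rate in the first relation of \eqref{RV}. For a cdf
$D$, let $U_D(t):=\inf\{x:D(x)\ge1-1/t\}$. The usual second-order condition is
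\begin{equation}
\lim_{t\to\infty}\frac{U_F(tx)/U_F(t)-x^{\gamma_1}}{A_1^*(t)}
=x^{\gamma_1}\frac{x^{\tau_1}-1}{\tau_1},\qquad x>0.\label{SO}
\end{equation}
Here $\tau_1\le0$, the function $A_1^*$ tends to zero and is eventually of
constant sign, and $|A_1^*|$ is regularly varying with index $\tau_1$. At
$\tau_1=0$, quotients by $\tau_1$ stand for their limits. Put $h:=U_H(n/k)$
and $A_1(u):=A_1^*(1/\overline F(u))$, and abbreviate
\[
b:=\alpha(1+\gamma_1),\quad r:=1+b,\quad w:=1+br,\quad
\nu:=2r-\frac1p,\quad\kappa:=\frac{\alpha}{\gamma_1^{2+\alpha}}.
\]

\begin{theorem}\label{TH2}
(Asymptotic normality) Let \eqref{RV}, \eqref{k} and \eqref{SO} hold, with
$\sqrt kA_1(h)\to\lambda\in\mathbb R$. Let $\alpha>0$ and suppose that
$pr>1/2$, as is always the case when $p\ge1/2$. Then every sequence $\hg$ with
the properties in Theorem \ref{TH1} satisfies
\[
\Big(1+\frac1\alpha\Big)^{-1}\eta^*\sqrt k\,(\hg-\gamma_1)
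\toD\mathcal N(\lambda\mu,\sigma^2),
\]
where
\[
\eta^*=\frac{1+\alpha}{\gamma_1^{2+\alpha}}\,\frac{1+b^2}{r^3},\qquad
\mu=\kappa\,\frac{r(1+b^2)-\tau_1w}{r^2(r-\tau_1)^2},\qquad
\sigma^2=\kappa^2\gamma_1^2\,\frac{(w\nu-br)^2+b^2r^2}{r^4\nu^3}.
\]
\end{theorem}

These statements contain Theorems 3.1 and 3.2 of \citet{GNM25}, which also
assume $p>1/2$ and, for normality, a second-order condition on $G$. The
constant $\eta^*$ is theirs, $\mu$ is the value of their bias integral, and
$\sigma^2$ is the variance of their Gaussian term. Their printed evaluations
of the last two contain errors; see Appendix B.

As a check, let $\alpha\downarrow0$ with $p>1/2$. The limiting mean and
variance of $\sqrt k(\hg-\gamma_1)$ then tend to $\lambda/(1-\tau_1)$ and
$p\gamma_1^2/(2p-1)$, the values found by \citet{MNS25} for their estimator.

\section{\textbf{Conclusion}}\label{sec4}

The proof shows where $p>1/2$ comes from. We cut the tail at the level
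$k^c\,\hu$. If $c<\gamma$, many observations are still at risk there. If
$c>\gamma_1/2$, the relative tail mass of $F$ beyond it is $o(k^{-1/2})$. Both
can be arranged exactly when $p>1/2$. The decay of the MDPD score weakens the
second requirement to $c>\gamma_1/(2r)$, which gives $pr>1/2$. When
$pr\le1/2$ the estimator is still consistent, but the variance integral
\eqref{var} diverges and we make no claim about its limit law.

\section{\textbf{Proofs}}\label{sec5}

For $u>0$ and $t\ge0$, let
\[
S_u(t):=\frac{\overline F(ue^t)}{\overline F(u)},\qquad
R_u(t):=\frac{\overline G(ue^t)}{\overline G(u)}.
\]
Let $P_u$ be the law with survival function $S_u$, and write
$P_ug:=\int g\,dP_u$. By \eqref{RV}, as $u\to\infty$, $P_u$ converges weakly
to the exponential law $P_\infty$ with density $f_{\gamma_1}$. The
probabilistic input is Proposition \ref{prop} of Appendix A, a law of large
numbers and a central limit theorem for $I_n(g)$.

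\subsection{Proof of Theorem \ref{TH1} (Consistency)}

We use the classical sign-change argument. By Proposition \ref{prop}(i), for
each $\theta>0$,
\[
\Phi_n(\theta)\toP\Phi(\theta):=\int_0^\infty
\psi_\theta\,(f_{\gamma_1}-f_\theta)\,dt.
\]
Clearly $\Phi(\gamma_1)=0$. Since
$\partial_\theta f_\theta(t)=\theta^{-2}(t-\theta)f_\theta(t)$, the
substitution $t=\gamma_1s$ gives
\begin{equation}
\Phi'(\gamma_1)=\int_0^\infty(1-s)^2e^{-rs}\,ds=\frac{1+b^2}{r^3}>0.
\label{slope}
\end{equation}
Hence, for every small $\epsilon>0$, we have
$\Phi_n(\gamma_1-\epsilon)<0<\Phi_n(\gamma_1+\epsilon)$ with probability
tending to one. On that event the continuous function $\Phi_n$ has a zero
within $\epsilon$ of $\gamma_1$. Take for $\hg$ the zero in
$[\gamma_1/2,2\gamma_1]$ nearest to $\gamma_1$, choosing the smaller in case
of a tie, and put $\hg:=1$ if there is none. \qed

\subsection{Proof of Theorem \ref{TH2} (Asymptotic normality)}

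Throughout this proof, $g:=\psi_{\gamma_1}$ and $s:=t/\gamma_1$, so that
\[
g(t)=\gamma_1(1-s)e^{-bs},\qquad g'(t)=-(r-bs)e^{-bs}.
\]

\step{Step 1: Linearization.}

The functions $\partial_\theta\psi_\theta(t)$ and
$\partial_\theta^2\psi_\theta(t)$ are bounded for $t\ge0$ and
$\theta\in[\gamma_1/2,2\gamma_1]$. Proposition \ref{prop}(i) therefore gives
$\Phi_n'(\gamma_1)\toP\Phi'(\gamma_1)$, and shows that $|\Phi_n''|$ is bounded
on this interval by a deterministic constant. By the mean value theorem and
consistency, with probability tending to one,
\begin{equation}
\begin{aligned}
\{\Phi'(\gamma_1)+\oP(1)\}\sqrt k\,(\hg-\gamma_1)
&=-\sqrt k\,\Phi_n(\gamma_1)\\
&=-\sqrt k\,\{I_n(g)-P_{\hu}g\}+\sqrt k\,\{P_\infty g-P_{\hu}g\}.
\end{aligned}\label{lin}
\end{equation}

\step{Step 2: The Gaussian term.}

Since $p+\gamma b/\gamma_1=pr>1/2$, there is $\beta\in[0,b/\gamma_1)$ with
$p+\beta\gamma>1/2$. For this $\beta$ we have $g(t)=O(e^{-\beta t})$, so
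Proposition \ref{prop}(ii) applies. In its notation,
\[
m_\infty(t)=\gamma_1e^{-bs}\Big(\frac{1-s}{r}-\frac1{r^2}\Big),\qquad
g(t)-m_\infty(t)=\frac{\gamma_1}{r^2}(w-brs)e^{-bs}.
\]
As $\gamma_1/\gamma_2=1/p-1$, the first term in the last line of \eqref{lin}
is asymptotically centered normal with variance
\begin{equation}
v(g)=\frac{\gamma_1^2}{r^4}\int_0^\infty(w-brs)^2e^{-\nu s}\,ds
=\frac{\sigma^2}{\kappa^2}.\label{var}
\end{equation}

\step{Step 3: The bias.}

Integration by parts gives
$P_\infty g-P_ug=-\int_0^\infty g'(t)\{S_u(t)-e^{-t/\gamma_1}\}\,dt$. Since
$g'$ is integrable, the uniform limit (F2) of Appendix A yields, as
$u\to\infty$,
\begin{equation}
\frac{P_\infty g-P_ug}{A_1(u)}\to
\int_0^\infty(r-bs)e^{-rs}\,\frac{e^{\tau_1s}-1}{\tau_1}\,ds
=\frac1{r-\tau_1}-\frac{b(2r-\tau_1)}{r^2(r-\tau_1)^2}=\frac\mu\kappa.
\label{bias}
\end{equation}
Moreover $A_1(\hu)/A_1(h)\toP1$, because $\hu/h\toP1$ and $A_1$ is, up to a
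constant sign, regularly varying. So the last term of \eqref{lin} tends to
$\lambda\mu/\kappa$ in probability.

Finally, $\kappa\Phi'(\gamma_1)=(1+1/\alpha)^{-1}\eta^*$ by \eqref{slope}.
Multiply \eqref{lin} by $\kappa$ and apply Slutsky's lemma. \qed

\section{\textbf{Appendix A: Instrumental results}}

We use the following standard facts. For (F1)--(F3) see Chapter 2 and
Appendix B of \citet{dHF06}, in particular Proposition B.1.9, Section 2.3 and
Theorem B.2.18. For (F4) see Chapters 1--3 of \citet{FH91}.

\textbf{(F1)} \emph{Potter's bounds.} The limits in \eqref{RV} are locally
uniform. For each $\epsilon>0$, all large $u$ and all $t\ge0$, both
$S_u(t)e^{t/\gamma_1}$ and $R_u(t)e^{t/\gamma_2}$ lie in
$[\frac12e^{-\epsilon t},2e^{\epsilon t}]$.

\textbf{(F2)} \emph{Second-order regular variation.} Under \eqref{SO}, as
$u\to\infty$,
\[
\frac{S_u(t)-e^{-t/\gamma_1}}{A_1(u)}\to
e^{-t/\gamma_1}\frac{e^{\tau_1t/\gamma_1}-1}{\gamma_1\tau_1},
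\quad\text{uniformly in }t\ge0.
\]

\textbf{(F3)} \emph{Order statistics.} Under \eqref{RV} and \eqref{k},
$h\to\infty$ and $\hu/h\toP1$. Given $\hu=u$, the $k$ observations above $u$
are distributed as an ordered sample of size $k$ from the law conditioned on
$Z_1>u$. This uses only independence and the continuity of $H$, and so holds
for the pairs $(Z_j,\delta_j)$.

\textbf{(F4)} \emph{The counting process martingale.} Let $(T_j,\Delta_j)$,
$j\le k$, be an independently censored sample of positive lifetimes with
continuous cumulative hazard $\Lambda$. Put
\[
Y(t):=\sum_{j}\mathbb I_{\{T_j\ge t\}},\quad
N(t):=\sum_{j}\Delta_j\mathbb I_{\{T_j\le t\}},\quad
M(t):=N(t)-\int_0^tY\,d\Lambda.
\]
If $K$ is bounded, adapted and left-continuous on $[0,L]$, then
$\int_0^LK\,dM$ has mean zero and variance $\mathbf E\int_0^LK^2Y\,d\Lambda$.
Lenglart's inequality states that, for $\epsilon,\epsilon'>0$,
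\[
\mathbf P\Big\{\sup_{t\le L}\Big|\int_0^tK\,dM\Big|\ge\epsilon\Big\}
\le\frac{\epsilon'}{\epsilon^2}
+\mathbf P\Big\{\int_0^LK^2Y\,d\Lambda\ge\epsilon'\Big\}.
\]
Thus, along any sequence of such models, the supremum is $\oP(1)$ as soon as
$\int_0^LK^2Y\,d\Lambda=\oP(1)$.

\begin{proposition}\label{prop}
Assume \eqref{RV} and \eqref{k}. Let $g$ be continuous on $[0,\infty)$, with
$g(t)=O(e^{-\beta t})$ for some $\beta\ge0$.

(i) We have $\sum_{i=1}^ka_{ik}\le2$ and $I_n(g)\toP P_\infty g$.

(ii) If $p+\beta\gamma>1/2$, then
$\sqrt k\,\{I_n(g)-P_{\hu}g\}\toD\mathcal N(0,v(g))$, where
\[
v(g):=\int_0^\infty\{g(t)-m_\infty(t)\}^2e^{t/\gamma_2}\,dP_\infty(t),\qquad
m_\infty(t):=e^{t/\gamma_1}\int_t^\infty g\,dP_\infty.
\]
\end{proposition}

For the original range $p>1/2$, one may set $\beta=0$ throughout.

\begin{proof}
After scaling, we may suppose that $|g(t)|\le e^{-\beta t}$.

\step{Step 1: Conditioning on the threshold.}

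It suffices to prove the two limits given $\hu=u_n$, for an arbitrary
deterministic sequence $u=u_n\to\infty$. Indeed, the conditional probabilities
concerned then converge uniformly in $u\ge h/2$, and
$\mathbf P\{\hu\ge h/2\}\to1$.

Conditioning on $\{Z_1>u\}=\{X_1>u\}\cap\{C_1>u\}$ keeps $X_1$ and $C_1$
independent. By (F3), the log-excesses $\log(Z_{n-i+1:n}/u)$ and their
indicators, taken in random order, therefore form a sample $(T_j,\Delta_j)$ as
in (F4). Its lifetimes have survival function $S:=S_u$, its censoring times
have survival function $R:=R_u$, and $\Lambda=-\log S$. With $1/Y:=0$ where
$Y=0$, set
\[
y:=\mathbf EY=kSR,\qquad\hL(t):=\int_0^t\frac{dN}{Y},\qquad\hS:=e^{-\hL}.
\]
Integrals $\int_a^{a'}$ are over $(a,a']$, and $\hS_-$ denotes the left limit
of $\hS$. Since $Y=i$ at the $i$th largest observation, \eqref{aik} says that
$I_n(g)=\int_0^\infty g\hS_-\,d\hL$.

At a jump of $N$, the process $\hS$ is multiplied by $e^{-1/Y}$. From
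$z-z^2/2\le1-e^{-z}\le z$ we get
\begin{equation}
-d\hS=(1-\rho)\hS_-\,d\hL,\qquad\text{with }
0\le\rho\le\frac1{2Y}\le\frac12.\label{jump}
\end{equation}
In particular $\int_t^\infty\hS_-\,d\hL\le2\hS(t)$. Taking $t=0$ gives
$\sum_ia_{ik}\le2$.

\step{Step 2: Two ratios tend to one.}

Fix $c\in(0,\gamma)$ and let $L:=c\log k$. By (F1), uniformly on $[0,L]$,
\begin{equation}
S(t)=k^{o(1)}e^{-t/\gamma_1},\qquad R(t)=k^{o(1)}e^{-t/\gamma_2}.\label{pot}
\end{equation}
Hence $\Lambda(L)=O(\log k)$, whereas $y(L)=k^{1-c/\gamma+o(1)}$ grows like a
power of $k$.

Each process $\mathbb I_{\{T_j>t\}}/\mathbf P\{T_j>t\}$ is a martingale with
mean one. So is their average $Y(t+)/y(t)$, whose variance at $L$ is at most
$1/y(L)$. Doob's inequality gives the first of the two limits
\begin{equation}
\sup_{[0,L]}\Big|\frac Yy-1\Big|\toP0,\qquad
\sup_{[0,L]}|\hL-\Lambda|\toP0.\label{ratio}
\end{equation}
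From now on we work on $\{Y(L)>0\}$, whose probability tends to one. There
$d\hL-d\Lambda=dM/Y$ on $[0,L]$. The second limit follows from (F4), because
\begin{equation}
\int_0^L\frac{d\Lambda}{Y}\le\frac{\Lambda(L)}{Y(L)}\toP0.\label{small}
\end{equation}
By \eqref{ratio}, $\hS/S\toP1$ uniformly on $[0,L]$, and so
\begin{equation}
\frac{\hS_-}{Y}=\frac{1+\chi}{kR},\qquad\text{where }
\sup_{[0,L]}|\chi|\toP0.\label{chi}
\end{equation}

\step{Step 3: An exact identity.}

Let $m(t):=S(t)^{-1}\int_t^\infty g\,dP_u$. Then $m(0)=P_ug$ and
$|m(t)|\le e^{-\beta t}$. Since $dP_u=S\,d\Lambda$ and $\Lambda$ is
continuous, $dm=(m-g)\,d\Lambda$. The product rule and \eqref{jump} give
\[
\hS(L)m(L)-m(0)=\int_0^L(m-g)\hS_-\,d\Lambda-\int_0^Lm(1-\rho)\hS_-\,d\hL.
\]
Add $I_n(g)-\hS(L)m(L)$ to both sides to obtain
\begin{equation}
I_n(g)-P_ug=\int_0^L(g-m)\frac{\hS_-}{Y}\,dM+E_1+E_2,\label{key}
\end{equation}
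where
\[
E_1:=\int_0^Lm\rho\,\hS_-\,d\hL,\qquad
E_2:=\int_L^\infty g\hS_-\,d\hL-\hS(L)m(L).
\]
By \eqref{jump}, $|E_1|\le\hL(L)\sup_{[0,L]}(|m|\hS_-/Y)$ and
$|E_2|\le3e^{-\beta L}\hS(L)$. Step 2 shows that both are
$\OP(\varepsilon_n)$, with
\[
\varepsilon_n:=\{1+\Lambda(L)\}\sup_{t\le L}\frac{e^{-\beta t}}{kR(t)}
+e^{-\beta L}S(L).
\]
Put $\omega:=c(\beta+1/\gamma_1)>0$. By \eqref{pot}, the last term is
$k^{-\omega+o(1)}$, and the supremum is
$k^{o(1)}\max\{k^{-1},k^{-\omega-(1-c/\gamma)}\}$. Therefore
\begin{equation}
\varepsilon_n\le k^{-\min(1,\omega)+o(1)}\to0.\label{eps}
\end{equation}
The integrand $K$ in \eqref{key} satisfies $K^2Y\le4/Y$, so the integral is
$\oP(1)$ by (F4) and \eqref{small}. Since $P_ug\to P_\infty g$, this proves
(i).

\step{Step 4: Reduction to an independent sum.}

Suppose that $p+\beta\gamma>1/2$. As $c\uparrow\gamma$, $\omega$ tends to
$p+\beta\gamma$, so we may choose $c$ with $\omega>1/2$. Then
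$\sqrt k\,\varepsilon_n\to0$ by \eqref{eps}. In terms of the deterministic
function $K_0:=(g-m)/(\sqrt kR)$, relations \eqref{chi} and \eqref{key} give
\begin{equation}
\sqrt k\,\{I_n(g)-P_ug\}=\int_0^LK_0\,dM+\int_0^L\chi K_0\,dM+\oP(1).
\label{rep}
\end{equation}
By (F4), the first integral has variance
\[
v_n:=\mathbf E\int_0^LK_0^2Y\,d\Lambda=\int_0^L\frac{(g-m)^2}{R}\,dP_u.
\]
We claim that $v_n\to v(g)<\infty$. The laws $P_u$ converge weakly to the
continuous law $P_\infty$. Together with (F1), this shows that $m\to m_\infty$
and $R(t)\to e^{-t/\gamma_2}$ locally uniformly, and that the integral over
any fixed bounded interval converges. By (F1) again, the contribution of
$[j,j+1]$ is, for large $n$, at most
\[
\frac{4e^{-2\beta j}S(j)}{R(j+1)}
\le\text{const}\cdot e^{-(2\beta+1/\gamma_1-1/\gamma_2-2\epsilon)j}.
\]
This is summable in $j$ for small $\epsilon$, because
$2\beta+1/\gamma_1-1/\gamma_2=(2p+2\beta\gamma-1)/\gamma>0$. The claim follows.

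Markov's inequality now gives $\int_0^LK_0^2Y\,d\Lambda=\OP(1)$, hence
$\int_0^L\chi^2K_0^2Y\,d\Lambda=\oP(1)$. The process $\chi=kR\hS_-/Y-1$ is
bounded, adapted and left-continuous, so the second integral in \eqref{rep} is
$\oP(1)$ by (F4). The first is
\[
\int_0^LK_0\,dM=\sum_{j=1}^k\Big\{\Delta_jK_0(T_j)\mathbb I_{\{T_j\le L\}}
-\int_0^{\min(T_j,L)}K_0\,d\Lambda\Big\}.
\]
Its terms are independent and centered, with total variance $v_n\to v(g)$.
Each is bounded in absolute value by
$\{1+\Lambda(L)\}\sup_{[0,L]}|K_0|\le2\sqrt k\,\varepsilon_n\to0$. Lindeberg's
theorem gives (ii).
\end{proof}

\section{\textbf{Appendix B: Comparison of the constants}}

Let $g=\psi_{\gamma_1}$. The kernel $\phi_{\alpha,\gamma_1^*}$ of
\citet{GNM25} is $\phi(x)=-\kappa g'(\log x)/x$.

\emph{Bias.} The first line of their equation (8.21) defines $\mu$ as
\[
\int_1^\infty x^{-1/\gamma_1}
\frac{x^{\tau_1/\gamma_1}-1}{\gamma_1\tau_1}\,\phi(x)\,dx.
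\]
With $x=e^{\gamma_1s}$ this is $\kappa$ times the integral in \eqref{bias}, so
it equals our $\mu$. The evaluation in the second line of their (8.21) is
incorrect: it has a pole at $\tau_1=0$, where the integral stays finite.

\emph{Variance.} Their $\sigma^2$ is the variance of
$\int_1^\infty J(x)\phi(x)\,dx$. After a change of variable, their Gaussian
process is $J(x)=x^{-1/\gamma_1}\Gamma(x^{-1/\gamma})$, with
\[
\Gamma(z):=\frac{W_1(z)}{z}-W_1(1)+\int_z^1\frac{pW_2(s)-qW_1(s)}{s^2}\,ds.
\]
Here $q:=1-p$, and $W_1,W_2$ are independent Wiener processes with variances
$ps$ and $qs$. Put $W:=W_1+W_2$. Integration by parts gives
$\Gamma(z)=-\int_z^1s^{-1}dB(s)$, where
\[
B(s):=\{W_1(s)-pW(s)\}+p\Big\{W(s)-\int_0^s\frac{W(z)}{z}\,dz\Big\}.
\]
The first process in braces is independent of $W$ and has covariance
$pq\min(s,s')$. The second has covariance $\min(s,s')$. So $B$ is a Wiener
process with variance $ps$, and
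\[
\operatorname{Cov}\{J(x),J(x')\}
=p\,(xx')^{-1/\gamma_1}\{\min(x,x')^{1/\gamma}-1\},
\]
in agreement with \citet{NGM26}. Since
$p(e^{t/\gamma}-1)=\gamma_1^{-1}\int_0^te^{z/\gamma}dz$, Fubini's theorem
gives
\[
\operatorname{Var}\int_1^\infty J\phi\,dx
=\frac{\kappa^2}{\gamma_1}\int_0^\infty
\Big\{\int_z^\infty g'(t)e^{-t/\gamma_1}dt\Big\}^2e^{z/\gamma}\,dz.
\]
The inner integral equals $e^{-z/\gamma_1}\{m_\infty(z)-g(z)\}$. The variance
is therefore $\kappa^2v(g)$, which is our $\sigma^2$.

Their printed formula (9.28) differs from this variance. Its middle term is
linear in $\phi$, while the other two are quadratic. For $\gamma_1=0.1$ and
$\gamma_2=0.9$, the middle term is negative and of exact order $\alpha$ as
$\alpha\downarrow0$, and the others are $O(\alpha^2)$. The printed expression
is then negative for small $\alpha$.

\end{document}
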